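# Finite-Length Convergence of Polyhedral Algorithms and of Decomposition Learning Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zangwill's global convergence theorem describes the limit points of an algorithm, but does not show that the iterates converge. We strengthen its conclusion for algorithms whose graph is a finite union of polytopes. For such an algorithm, three properties are equivalent: some Lipschitz function decreases at every move and is not constant on any segment of fixed points; every trajectory with summable errors converges; and the length of every piece of a trajectory is at most a constant times the sum of its errors and the distance between its ends. No convexity, smoothness or gradient condition is needed. It follows that decomposition methods for convex quadratic programs over polytopes converge for every sequence of working sets, if each step approximates the nearest subproblem solution and the errors are summable. For support vector machines (SVMs) with Mercer kernels, exact steps converge to an optimum at a linear rate per round, if each round treats a pair that was nearly the worst violator at its start. Rounds may be arbitrarily long. With strictly convex subproblems, the iterates also converge for almost every indefinite kernel matrix.**

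***Index Terms*— Support vector machines, decomposition method, point-to-set map, global convergence, finite length**

## I. Introduction

Training an SVM means solving a quadratic programming (QP) problem with one variable per sample. Decomposition methods, such as sequential minimal optimization (SMO) [1] and SVM$^{\rm light}$ [2], repeatedly optimize over a small *working set* of variables. Since working sets are chosen by many different heuristics, one would like a convergence theory that depends on this choice as little as possible.

Keerthi and Gilbert [3] studied the termination of SMO with arbitrary violating pairs. Lin [4], [5] and Fan *et al.* [6] proved that limit points are optimal for particular selection rules. The linear rates in [6], [7] assume a positive definite kernel matrix and nondegeneracy. Takahashi and Nishi [8] collected all admissible working sets into one point-to-set map and applied Zangwill's theorem [9]. They obtained termination under a relaxed optimality condition, provided that a violating pair is treated within a bounded number of iterations.

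Zangwill's theorem concerns subsequences only. Even under strict descent, the limit points may form a continuum [10]. The standard tools for proving convergence of the whole sequence are error bounds [11], [12] and the Kurdyka–Łojasiewicz inequality [13]. Both require that a step, or a bounded number of steps, control the optimality residual of the full problem. An arbitrary working set gives no such control.

The closest results for unrestricted orders concern linear maps. Vladimirov *et al.* [14] showed that, for a finite set of matrices, convergence of all trajectories implies uniformly bounded variation. Güntürk and Thao [15] proved absolute convergence of products of relaxed projections onto subspaces, under a regularity condition that is automatic in finite dimension. Convergence is also known for nonlinear paracontractions with a common fixed point [16]. However, constrained decomposition steps need not move toward each of their fixed points.

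In this paper, we characterize the polyhedral algorithms that converge under summable errors (Theorem 1). They are exactly those having a Lipschitz descent function that is not constant on any segment of fixed points. Their exact trajectories satisfy

$$\sum_{k=a}^{b-1}\|x(k+1)-x(k)\|\le\kappa\,\|x(b)-x(a)\|,$$

with one constant $\kappa$ for all trajectories and all $a<b$. We apply this result to the union of all subproblem maps, following the viewpoint of [8]. For convex problems, with ties resolved by taking the nearest subproblem solution, this gives convergence for every working set selection (Theorem 2). It also gives a linear rate per round that is unaffected by delays in treating the worst violations (Theorem 3). Theorem 4 treats almost every indefinite kernel matrix, assuming strictly convex subproblems.

The proof exploits the invariance of a polyhedral map, near a fixed point, under scaling and certain translations. Several of the notions involved are classical. Functions that are not constant on any segment are called hemivariate in [17]. Condition 2) of Theorem 1 is Caristi's inequality [18]. Closed chains with small total error are studied, together with Lipschitz Lyapunov functions, in [19]. To our knowledge, the equivalence in Theorem 1 is new.

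Section II fixes terminology and Section III describes the decomposition method. Section IV contains the theorems and their proofs. Section V applies them to known algorithms, and Section VI concludes.

## II. Preliminaries

Norms are Euclidean unless stated otherwise. A *polytope* is a bounded convex polyhedron. An algorithm is a point-to-set map $A$ on $\mathbb R^n$, possibly with empty values. Its graph is $G=\{(x,y)\mid y\in A(x)\}$.

*Definition 1:* The map $A$ is *polyhedral* if $G$ is a nonempty finite union of polytopes.

This is the bounded case of Robinson's definition [20]. Let $X$ be the compact set of points that occur as a first or second component in $G$, and let ${\rm Fix}=\{x\mid x\in A(x)\}$.

*Definition 2:* A function $Z:X\to\mathbb R$ is a *descent function* if $Z(y)<Z(x)$ whenever $y\in A(x)$ and $y\ne x$.

The algorithm may therefore stand still, but every actual move must decrease $Z$. Lipschitz functions on $X$ will be extended to Lipschitz functions on $\mathbb R^n$ without further comment.

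*Definition 3:* A *chain* is any finite sequence $\pi=(x_0,\dots,x_N)$ in $\mathbb R^n$. It is *closed* if $x_N=x_0$. A *subchain* consists of consecutive terms. We write ${\rm err}(x,y)={\rm dist}((x,y),G)$ and

$${\rm len}\,\pi=\sum_{k<N}\|x_{k+1}-x_k\|,\qquad {\rm err}\,\pi=\sum_{k<N}{\rm err}(x_k,x_{k+1}),\qquad {\rm diam}\,\pi=\max_{j,k}\|x_j-x_k\|.$$

Moving the first or last point of a chain by a distance $s$ changes each of these quantities by at most $s$. We *glue* two chains by moving the last point of the first chain to the initial point of the second.

*Definition 4:* The map $A$ is *loop-free* if, for each $\eta>0$, the errors of closed chains of diameter at least $\eta$ are bounded away from zero.

*Lemma 1 (Hoffman [21]):* The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the norm of its constraint violation. The constant depends only on the coefficient matrices.

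## III. Decomposition Method

### A. SVM Dual Problem

*Problem 1:* Minimize $W(\alpha)=\frac12\alpha^TQ\alpha+c^T\alpha$ over a nonempty polytope $S\subset\mathbb R^l$, where $Q$ is symmetric.

The set of optimal solutions is denoted by $\Omega^*$. Problem 1 includes the usual duals for support vector regression and $\nu$-SVMs. Binary classification with labels $d_i\in\{1,-1\}$ and a constant $C>0$ gives the following case.

*Problem 2:* Solve Problem 1 with $c=-(1,\dots,1)^T$ and $S=\{\alpha\in[0,C]^l\mid d^T\alpha=0\}$.

For a Mercer kernel, $Q$ is positive semi-definite.

### B. Optimality Conditions

For Problem 2, put $F_i(\alpha)=d_i((Q\alpha)_i-1)$. Let $u_i(\alpha)=C-\alpha_i$ if $d_i=1$, and $u_i(\alpha)=\alpha_i$ otherwise. Define

$$\nu_{ij}=\min\{u_i,\ C-u_j,\ F_j-F_i\},\qquad \nu=\max\{0,\ \max_{i\ne j}\nu_{ij}\}.$$

The function $\nu$ is continuous and piecewise affine. The Karush–Kuhn–Tucker (KKT) conditions hold at $\alpha\in S$ exactly when $\nu(\alpha)=0$. A $(\tau,\epsilon)$-violating pair in the sense of [8] satisfies $u_i\ge\epsilon$, $C-u_j\ge\epsilon$ and $F_j-F_i\ge\tau$. Thus the stopping condition of [8] holds whenever $\nu<\min\{\tau,\epsilon\}$.

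### C. Algorithm of Decomposition Method

Fix a number $\sigma_M\ge0$ for each $M\subseteq\{1,\dots,l\}$. For $\alpha\in S$, let $\Gamma_M(\alpha)$ be the solution set of the subproblem

$$\min\Big\{W(\beta)+\frac{\sigma_M}2\|\beta-\alpha\|^2\ \Big|\ \beta\in S,\ \beta_i=\alpha_i\ (i\notin M)\Big\}.\tag{1}$$

The usual method has $\sigma_M=0$, and positive values occur in [6], [22]. In all cases considered below, (1) is convex.

*Algorithm 1:* Given $\alpha(0)\in S$, repeat the following for $k=0,1,\dots$

1) Select any working set $L_B(k)\subseteq\{1,\dots,l\}$.
2) Let $\beta(k)$ denote the point of $\Gamma_{L_B(k)}(\alpha(k))$ nearest to $\alpha(k)$.
3) Compute an approximation $\alpha(k+1)\in S$ of $\beta(k)$.

We put $\xi_k=\|\alpha(k+1)-\beta(k)\|$ and call the run *exact* if every $\xi_k$ is zero. Step 2) is no restriction when (1) has a unique solution. Otherwise some convention is necessary, since a solver could alternate forever between two optimal points.

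## IV. Global Convergence Analysis

In Subsections A and B, $A$ is an arbitrary polyhedral map.

### A. Properties of Polyhedral Maps

Fix a finite list of affine functions $\phi$ on $\mathbb R^{2n}$ such that each polytope of $G$ is defined by some of the inequalities $\pm\phi\ge0$. For $z\in\mathbb R^n$, define the affine subspace

$$R(z)=\{x\mid \phi(x,x)=0\text{ for every listed }\phi\text{ with }\phi(z,z)=0\}.$$

It contains $z$.

*Lemma 2:* Each $z\in{\rm Fix}$ is the center of a closed ball $U(z)$ of positive radius with the following properties.

1) Let $T(v)=b+\lambda(v-a)$, where $a,b\in R(z)$ and $\lambda>0$. If $x,y,Tx,Ty\in U(z)$, then ${\rm err}(Tx,Ty)=\lambda\,{\rm err}(x,y)$.
2) $R(z)\cap U(z)\subseteq{\rm Fix}$.
3) If $z'\in U(z)\setminus R(z)$, then $\dim R(z')>\dim R(z)$.

*Proof:* Take the polytopes of $G$ that contain $(z,z)$, delete their inequalities that are strict at $(z,z)$, and call the resulting union $G_z$. The sets $G$ and $G_z$ contain $(z,z)$ and agree near it. Their distance functions therefore agree on a smaller neighborhood.

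If $\phi(z,z)=0$, then $\phi(a,a)=\phi(b,b)=0$, and so $\phi(Tx,Ty)=\lambda\phi(x,y)$. Hence $(x,y)\mapsto(Tx,Ty)$ is a similarity of ratio $\lambda$ that maps $G_z$ onto itself. This proves 1), and 2) follows by taking $T$ to be a translation.

Finally, choose the ball so small that a listed function vanishing at $(z',z')$, with $z'\in U(z)$, also vanishes at $(z,z)$. Then $R(z')$ contains both $R(z)$ and $z'$, which gives 3). ■

*Lemma 3:* Let $Z$ be a Lipschitz descent function, and suppose that $A$ is not loop-free. Then there exist $z\in{\rm Fix}$ and distinct $a,b\in R(z)$ such that

1) the segment $[a,b]$ lies in ${\rm Fix}$ and $Z$ is constant on it;
2) $Z(p+t(b-a))\le Z(p)$ for all $p\in R(z)$ near $a$ and all small $t>0$, both points being in ${\rm Fix}$.

*Proof:* Let $\Lambda$ be a Lipschitz constant of $Z$. Comparing any pair $(x,y)$ with a nearest pair in $G$ gives

$$Z(y)-Z(x)\le2\Lambda\,{\rm err}(x,y).\tag{2}$$

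Take closed chains $\pi_j$ with ${\rm diam}\,\pi_j\ge\eta>0$ and ${\rm err}\,\pi_j\to0$. They lie in a bounded set. The increases and decreases of $Z$ along a closed chain balance, so by (2) the total variation of $Z$ along $\pi_j$ tends to zero. After passing to a subsequence, the values of $Z$ on $\pi_j$ converge uniformly to a number $\zeta$.

Any limit $(x,y)$ of steps of the $\pi_j$, as $j\to\infty$, lies in $G$ and has $Z(x)=Z(y)$. Hence $x=y$. It follows that the largest step of $\pi_j$ tends to zero. It also follows that the set $\Sigma$ of accumulation points of sequences $x_j\in\pi_j$ lies in ${\rm Fix}$. Moreover, $Z=\zeta$ on $\Sigma$.

Choose $z\in\Sigma$ with $\dim R(z)$ maximal. By Lemma 2, $\Sigma\cap U(z)\subseteq R(z)$. Let $r$ be the radius of $U(z)$ and put $\rho=\min\{\eta/3,r/2\}$. Along a subsequence, there are points $x_j\in\pi_j$ tending to $z$. Follow $\pi_j$ from $x_j$, forward or backward, until it first leaves the ball of radius $\rho$ about $z$. This is possible in at least one direction because $\eta>2\rho$.

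For large $j$, the resulting subchain $\pi_j'$ lies in $U(z)$. We keep its original orientation and may assume that its first and last points converge to $a$ and $b$. One of these is $z$, and the other is a point of $\Sigma$ at distance $\rho$ from $z$. Thus $a,b\in R(z)$, $Z(a)=Z(b)$ and $[a,b]\subseteq{\rm Fix}$.

Let $T$ be any map as in Lemma 2 that sends the $\pi'_j$ into $U(z)$. The errors of the images tend to zero, so (2) gives

$$Z(Tb)\le Z(Ta).\tag{3}$$

For $0<t<1$, put $w=a+t(b-a)$. Apply (3) to $T(v)=a+t(v-a)$ and to $T(v)=b+(1-t)(v-b)$. We obtain $Z(b)\le Z(w)\le Z(a)$, which proves 1). Since $a$ is interior to $U(z)$, we may also use $T(v)=p+t(v-a)$ for $p\in R(z)$ near $a$ and small $t$. This proves 2). ■

### B. Convergence Proof

The next lemma says that a single linear function measures the progress of all accurate chains that begin and end close to $R(z)$.

*Lemma 4:* Let $A$ be loop-free, let $z\in{\rm Fix}$, and put $h(x)={\rm dist}(x,R(z))$. There exist $g\in\mathbb R^n$ and $\mu\ge1$ such that every chain $\pi$ in $U(z)$ from $x$ to $y$ satisfies

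$${\rm diam}\,\pi\le g^T(x-y)+\mu\big(h(x)+h(y)+{\rm err}\,\pi\big).\tag{4}$$

*Proof:* Translate so that $z=0$, and write $R=R(0)$. Let $\eta$ be one quarter of the radius of $U(0)$, and put $\omega(\pi)=h(x)+h(y)+{\rm err}\,\pi$. Call a chain *normalized* if its first point is orthogonal to $R$, its diameter is $\eta$, and $\omega\le\eta$. Such a chain lies within $2\eta$ of the origin.

Let $D$ be the set of limits of last points of sequences of normalized chains with $\omega\to0$. The first points of such a sequence tend to $0$. The set $D$ is a compact subset of $R$, and its elements have norm at most $\eta$.

We claim that $0\notin{\rm conv}\,D$. Suppose that $\sum_{i=1}^mt_iv_i=0$, with $v_i\in D$, $t_i>0$ and $\sum t_i=1$. The partial sums $p_i=\sum_{j\le i}t_jv_j$ lie in $R$ and have norm at most $\eta$, and $p_0=p_m=0$. Apply $v\mapsto p_{i-1}+t_iv$ to the chains defining $v_i$. By Lemma 2, the images have errors tending to zero. Their diameter is $t_i\eta$, and their ends tend to $p_{i-1}$ and $p_i$. Gluing them cyclically gives closed chains whose errors tend to zero while their diameters do not. This contradicts loop-freeness.

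By separation, there is a vector $g$ with $g^Tv\le-2\eta$ for all $v\in D$. If $D$ is empty, take $g=0$. There is then a $\theta\in(0,1]$ such that $g^T(x-y)\ge\eta$ for every normalized chain with $\omega\le\theta\eta$. Otherwise a limit would produce $v\in D$ with $-g^Tv\le\eta$.

Now let $\pi$ lie in $U(0)$. We may assume ${\rm diam}\,\pi>0$. If $\omega(\pi)\le\theta\,{\rm diam}\,\pi$, we can normalize $\pi$ by a translation along $R$ and a scaling. Lemma 2 then gives $g^T(x-y)\ge{\rm diam}\,\pi$. In the remaining case,

$${\rm diam}\,\pi-g^T(x-y)\le(1+\|g\|)\,{\rm diam}\,\pi\le\frac{1+\|g\|}{\theta}\,\omega(\pi).$$

Thus (4) holds with $\mu=(1+\|g\|)/\theta$. ■

Call a set *tame* if there is a constant $\kappa$ such that ${\rm len}\,\pi\le\kappa(1+{\rm err}\,\pi)$ for all chains $\pi$ in the set.

*Lemma 5:* Let $A$ be loop-free and let $Y$ be compact. If every point of $Y$ has a tame neighborhood, then $Y$ is tame.

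*Proof:* By the Lebesgue covering lemma, there are $\eta,\kappa>0$ such that ${\rm len}\,\pi\le\kappa(1+{\rm err}\,\pi)$ for all chains in $Y$ of diameter less than $\eta$. Cut an arbitrary chain $\pi$ in $Y$ into consecutive pieces, ending a piece as soon as its diameter is at least $\eta$. Let $p$ be the number of completed pieces. Treating the last step of each separately, we get

$${\rm len}\,\pi\le(p+1)(\kappa+{\rm diam}\,Y)+\kappa\,{\rm err}\,\pi.$$

It remains to bound $p$. Choose $\delta\in(0,\eta/2]$ such that closed chains of diameter at least $\eta/2$ have error at least $2\delta$. Cover $Y$ by $J$ sets of diameter at most $\delta$. Among the $J+1$ ends of any $J$ consecutive completed pieces, two are within $\delta$ of each other. The subchain between them has diameter at least $\eta$, and it can be closed by moving its last point by at most $\delta$. Its error is therefore at least $\delta$. Consequently $p\le J(1+{\rm err}\,\pi/\delta)$. ■

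*Lemma 6:* If $A$ is loop-free, then every compact set is tame.

*Proof:* By Lemma 5, it suffices to find a tame neighborhood of each point $z$. If $z\notin{\rm Fix}$, then ${\rm err}(x,y)$ is bounded away from zero near $(z,z)$, so a small ball is tame.

For $z\in{\rm Fix}$, we prove that $U=U(z)$ is tame by downward induction on $\dim R(z)$. Translate so that $z=0$, write $R=R(0)$, and let $r$ be the radius of $U$. By Lemma 2 and the induction hypothesis, every point of $U\setminus R$ has a tame neighborhood. This is vacuous when $R=\mathbb R^n$, which starts the induction.

Take $h,g,\mu$ from Lemma 4. Call a chain from $x$ to $y$ *wide* if its diameter exceeds $4\mu(h(x)+h(y))$. All chains below lie in $U$, and the constants $\kappa_1,\kappa_2$ do not depend on the chain.

*Step 1: If $s=\min_\pi h>0$ and ${\rm diam}\,\pi\le16\mu s$, then*

$${\rm len}\,\pi\le\kappa_1(s+{\rm err}\,\pi).\tag{5}$$

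Let $a$ be the projection onto $R$ of a point of $\pi$ where $h=s$. Apply $v\mapsto\lambda(v-a)$ with $\lambda=r/((1+16\mu)s)$. The image lies in the fixed compact set $\{v\in U\mid h(v)\ge r/(1+16\mu)\}$, which is tame by Lemma 5. Both length and error have been multiplied by $\lambda$, so (5) follows.

*Step 2: If $\pi=(x_0,\dots,x_N)$ has no wide subchain, then*

$${\rm len}\,\pi\le\kappa_2\big(h(x_0)+h(x_N)+{\rm err}\,\pi\big).\tag{6}$$

Write $h_k=h(x_k)$, and let the index $m$ minimize $h_k$. We split $(x_0,\dots,x_m)$ into pieces. Suppose that the current piece starts at an index $a<m$. If $h_a=0$, then $h_m=0$. Since $(x_a,\dots,x_m)$ is not wide, it is constant and contributes no length.

Otherwise, end the piece at the first $b\in(a,m]$ with $h_b\le h_a/2$, or at $b=m$ if there is no such index. Since $h_b\le h_a$, the piece has diameter at most $8\mu h_a$. On $(x_a,\dots,x_{b-1})$, the minimum of $h$ lies in $(h_a/2,h_a]$, so Step 1 applies there. Including the last step, the length of the piece is at most $(\kappa_1+8\mu)h_a$ plus $\kappa_1$ times its error.

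The values $h_a$ at least halve from one piece to the next, so their sum is at most $2h_0$. The same argument, read backward from $N$ to $m$, completes the proof of (6).

*Step 3: Arbitrary chains.*

Scan $\pi=(x_0,\dots,x_N)$ until a wide subchain is first completed. Select one such subchain, cut $\pi$ at its two ends, and repeat on the part of $\pi$ that follows it. This divides the steps of $\pi$ into pieces $\pi_i$, namely the selected wide subchains and the stretches before, between and after them. No piece contains a wide subchain once its last step is deleted.

Let $D_i={\rm diam}\,\pi_i$, and let $e_i$ be the sum of the values of $h$ at the two ends of $\pi_i$. Since $h$ is 1-Lipschitz, Step 2 gives

$${\rm len}\,\pi_i\le\kappa_2(e_i+D_i+{\rm err}\,\pi_i)+D_i.\tag{7}$$

A selected piece has $e_i\le D_i/(4\mu)$. Each end of any other piece is an end of $\pi$ or of an adjacent selected piece. Hence

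$$\sum_ie_i\le2r+\frac1{2\mu}\sum_iD_i.\tag{8}$$

Now sum (4) over all pieces. The linear terms telescope, and (8) yields

$$\sum_iD_i\le2r\|g\|+2\mu r+\frac12\sum_iD_i+\mu\,{\rm err}\,\pi.$$

Thus $\sum_iD_i$ is at most a constant times $1+{\rm err}\,\pi$. By (8) and (7), so is ${\rm len}\,\pi$. ■

We can now prove the main result.

***Theorem 1:*** For a polyhedral map $A$, the following are equivalent.

1) There is a Lipschitz descent function that is not constant on any nondegenerate segment contained in ${\rm Fix}$.
2) There is a Lipschitz function $\Phi$ such that $\Phi(x)-\Phi(y)\ge\|x-y\|$ whenever $y\in A(x)$.
3) There is a constant $\kappa$ such that every chain $\pi=(x_0,\dots,x_N)$ satisfies
$${\rm len}\,\pi\le\kappa\big(\|x_N-x_0\|+{\rm err}\,\pi\big).\tag{9}$$
4) Every sequence with $\sum_k{\rm err}(x(k),x(k+1))<\infty$ converges.
5) $A$ is loop-free.

When these hold, every sequence in 4) has finite length and its limit belongs to ${\rm Fix}$.

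*Proof:* 1) ⇒ 5). This follows from Lemma 3.

5) ⇒ 2). By Lemma 6, $X$ is tame, with some constant $\kappa_0$. For $x\in X$, define

$$\Phi(x)=\sup\{{\rm len}\,\pi-\kappa_0\,{\rm err}\,\pi\mid\pi\text{ is a chain in }X\text{ starting at }x\}.$$

Then $0\le\Phi\le\kappa_0$. Moving the first point of a chain shows that $\Phi$ is $(1+\kappa_0)$-Lipschitz. If $y\in A(x)$, we can place $x$ in front of any chain starting at $y$ without adding error. Hence $\Phi(x)\ge\|x-y\|+\Phi(y)$.

2) ⇒ 3). Let $\Lambda$ be a Lipschitz constant of $\Phi$. Comparing any pair with a nearest pair in $G$ gives

$$\|x-y\|\le\Phi(x)-\Phi(y)+2(1+\Lambda)\,{\rm err}(x,y).$$

Sum this over the steps and use $\Phi(x_0)-\Phi(x_N)\le\Lambda\|x_0-x_N\|$.

3) ⇒ 4). A sequence with summable errors is bounded, because $G$ is bounded. By (9) it has finite length, so it converges. Its limit is in ${\rm Fix}$ because $G$ is closed.

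4) ⇒ 5). Suppose that there are closed chains of diameter at least $\eta>0$ whose errors tend to zero. Their first points are bounded. Pass to a subsequence for which both the errors and the distances between successive first points are summable. Gluing these chains gives a sequence with summable errors that is not a Cauchy sequence.

2) ⇒ 1). Put $m=2n+1$, and let $V$ be the space of polynomials on $\mathbb R^n$ of degree at most $m$. Suppose that $\psi\in V$ and that $\Phi+\psi$ is constant on $[a,b]$, where $a\ne b$. With $p_i=a+(i/m)(b-a)$, we have

$$\psi(p_i)-\psi(a)=\Phi(a)-\Phi(p_i),\qquad i=1,\dots,m.$$

By interpolation, these $m$ linear equations in $\psi$ are independent. Locally in $(a,b)$, they determine $m$ coefficients of $\psi$ as locally Lipschitz functions of $(a,b)$ and the other coefficients. The number of these parameters is $2n+\dim V-m=\dim V-1$. All such $\psi$ therefore lie in countably many Lipschitz images of subsets of $\mathbb R^{\dim V-1}$, which form a null set in $V$.

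Choose $\psi$ outside this set and so small that it is $\frac12$-Lipschitz on $X$. Then $\Phi+\psi$ satisfies 1). ■

*Remark 1:* The condition on segments cannot be dropped, even for a smooth convex descent function. On $[1,2]\times[0,1]^2$, allow the following moves whenever both ends lie in this box:

$$(u,w,0)\to(u-w,w,0),\qquad(1,w,0)\to(1,0,w/2),$$
$$(u,0,w)\to(u+w,0,w),\qquad(2,0,w)\to(2,w/2,0).$$

This map is polyhedral, and $Z(u,w_1,w_2)=w_1^2/(3-u)+w_2^2/u$ is a convex descent function. Starting from $(2,1,0)$, however, $u$ crosses $[1,2]$ infinitely often.

*Remark 2:* "Polyhedral" cannot be replaced by "semialgebraic." On the planar annulus $1\le\|x\|\le2$, put $s=\|x\|-1$. Consider the map that rotates $x$ by $2\arctan s$ and replaces $s$ by $s/(1+s)$. It is continuous and semialgebraic, and $\|x\|^2$ satisfies 1). Starting from $s=1$, every point of the unit circle is a limit point.

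### C. Convergence of Decomposition Methods

If $Q$ is positive semi-definite, write $Q=E^TE$ and $P\alpha=(E\alpha,c^T\alpha)$. Then $W(\alpha)=Z(P\alpha)$, where $Z(w,s)=\frac12\|w\|^2+s$. This function $Z$ is not constant on any nondegenerate segment. In particular, $P$ is constant on the convex set $\Omega^*$.

***Theorem 2:*** Let $Q$ in Problem 1 be positive semi-definite. There is a constant $\kappa$, depending only on the problem and the numbers $\sigma_M$, such that every run of Algorithm 1 satisfies

$$\sum_{k=a}^{b-1}\|\alpha(k+1)-\alpha(k)\|\le\kappa\Big(\|P\alpha(b)-P\alpha(a)\|+\sum_{k=a}^{b-1}\xi_k\Big)\tag{10}$$

for all $a<b$. If $\sum_k\xi_k<\infty$, then $\{\alpha(k)\}$ has finite length and converges, whatever the working sets are.

*Proof:* The KKT conditions of (1) become linear in $\alpha$, $\beta$ and the multipliers once we fix a set of constraints that must be active and set the other multipliers to zero. Projecting out the multipliers shows that each $\Gamma_M$ is polyhedral. Hence so is the map $A$ with graph

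$$G=\{(P\alpha,P\beta)\mid\alpha\in S,\ \beta\in\Gamma_M(\alpha)\text{ for some }M\}.$$

Let $\beta\in\Gamma_M(\alpha)$. Then $W(\beta)\le W(\alpha)$. Suppose that equality holds. If $\sigma_M>0$, then $\beta=\alpha$. If $\sigma_M=0$, both points solve (1), so $W$ is constant between them and $P\beta=P\alpha$. Thus $Z$ satisfies condition 1) of Theorem 1. The steps of the sequence $\{P\alpha(k)\}$ have errors at most $\|P\|\xi_k$, so (9) bounds its length by an expression of the form on the right of (10).

It remains to return to the original variables. The function $W$ is constant on the polytope

$$\{\gamma\in S\mid\gamma_i=\alpha_i(k)\ (i\notin L_B(k)),\ P\gamma=P\beta(k)\}.$$

By (1) and Step 2), $\beta(k)$ is its nearest point to $\alpha(k)$. Only the last equation can be violated by $\alpha(k)$. Lemma 1 therefore gives $\|\beta(k)-\alpha(k)\|\le H\|P\beta(k)-P\alpha(k)\|$, with one constant $H$ for the finitely many working sets. Hence

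$$\|\alpha(k+1)-\alpha(k)\|\le H\|P\alpha(k+1)-P\alpha(k)\|+(1+H\|P\|)\xi_k,$$

and (10) follows. The last assertion holds because $S$ is bounded. ■

For the limit to be optimal, some condition on the working sets is needed. Let $0=k_0<k_1<\cdots$ be arbitrary integers, and call the iterations $k_t\le k<k_{t+1}$ *round $t$*. We consider two conditions.

- **(R1)** For Problem 2 and a fixed $\theta\in(0,1]$: whenever $\nu(\alpha(k_t))>0$, some working set of round $t$ contains a pair $(i,j)$ with $\nu_{ij}(\alpha(k_t))\ge\theta\,\nu(\alpha(k_t))$.
- **(R2)** For Problem 1: every round uses each member of a fixed family $\mathcal M$ of working sets, and any $\alpha$ with $\alpha\in\Gamma_M(\alpha)$ for all $M\in\mathcal M$ is optimal.

Neither condition limits the length of a round or the other working sets used in it.

***Theorem 3:*** Let $Q$ be positive semi-definite, and assume (R1) or (R2). If $\sum_k\xi_k<\infty$, then $\alpha(k)$ converges to some $\alpha^*\in\Omega^*$. For exact runs,

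$$\|\alpha(k)-\alpha^*\|\le\kappa\gamma^t\qquad(k\ge k_t),$$

where $\kappa$ and $\gamma\in(0,1)$ depend only on the problem, the numbers $\sigma_M$, and $\theta$ or $\mathcal M$.

*Proof:* Let $\rho_t$ be the sum of $\|\alpha(k+1)-\alpha(k)\|+\xi_k$ over round $t$. For $k$ in this round, the distances between $\alpha(k_t)$, $\alpha(k)$ and $\beta(k)$ are at most $\rho_t$. We first find a continuous piecewise affine function $e\ge0$ on $S$, vanishing only on $\Omega^*$, such that

$$e(\alpha(k_t))\le\kappa_1\rho_t.\tag{11}$$

Under (R2), let $e(\alpha)$ be the largest, over $M\in\mathcal M$, of the maximum-norm distances from $(\alpha,\alpha)$ to the graph of $\Gamma_M$. Then (11) holds with $\kappa_1=1$.

Under (R1), take $e=\nu$. We may assume $\nu(\alpha(k_t))>0$. Let $M=L_B(k)$ contain the required pair, and write $\beta=\beta(k)$. By the KKT conditions of (1), either $u_i(\beta)=0$, or $u_j(\beta)=C$, or $F_j(\beta)-F_i(\beta)\le2\sigma_M\rho_t$. In each case $\nu_{ij}(\beta)\le2\sigma_M\rho_t$. Since $\nu_{ij}$ is Lipschitz, (11) follows.

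By Theorem 2, $\alpha(k)$ has a limit $\alpha^*$ and $\rho_t\to0$. Thus (11) gives $\alpha^*\in\Omega^*$.

Next, there is a constant $\kappa_2$ such that

$$\|P\alpha-P\alpha^*\|\le\kappa_2e(\alpha)\qquad(\alpha\in S).\tag{12}$$

To see this, divide $S$ into finitely many polytopes on which $e$ is affine. The left side of (12) vanishes wherever $e$ does, so one constant works at all their vertices. Convexity of the left side extends the inequality to each polytope.

For an exact run, let $s_t=\sum_{k\ge k_t}\|\alpha(k+1)-\alpha(k)\|$. Letting $b\to\infty$ in (10) and using (12) and (11), we obtain

$$s_t\le\kappa_3\rho_t=\kappa_3(s_t-s_{t+1})$$

for a constant $\kappa_3>1$. Thus $s_{t+1}\le(1-1/\kappa_3)s_t$. Finally, (10) bounds $s_0$ uniformly, and $\|\alpha(k)-\alpha^*\|\le s_t$ for $k\ge k_t$. ■

Since Theorem 1 does not use convexity, it also applies to kernels that violate Mercer's condition.

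***Theorem 4:*** Fix the labels in Problem 2. The following holds for all symmetric $Q$ outside a proper algebraic subset, and hence for almost every $Q$. Suppose that, for each $M$,

$$v^TQv+\sigma_M\|v\|^2>0$$

for all nonzero $v$ supported on $M$ with $d^Tv=0$. Then (10) holds with $P$ replaced by the identity. Consequently, every run with $\sum_k\xi_k<\infty$ converges. Under (R1), its limit satisfies the KKT conditions.

*Proof:* Each subproblem has a unique solution, so $W$ is a descent function for $A=\bigcup_M\Gamma_M$. The KKT conditions of (1) show that $A$ is polyhedral. For the list in Subsection A we may take the affine functions defining $\alpha\in S$ and $\beta\in S$, the differences $\beta_i-\alpha_i$, and the functions

$$F_i(\beta)-F_j(\beta)+\sigma_M\big(d_i(\beta_i-\alpha_i)-d_j(\beta_j-\alpha_j)\big).$$

For $z\in{\rm Fix}$, the direction space of $R(z)$ is then $\ker N(Q)$. Here the rows of $N(Q)$ are $d^T$, some coordinate vectors, and some of the vectors $d_iQ_i-d_jQ_j$, where $Q_i$ is the $i$th row of $Q$. There are finitely many such patterns of rows.

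Fix a pattern, and let $m$ be the largest rank of $N(Q)$ over all symmetric $Q$. Choose $m$ rows $N_0(Q)$ that are independent for some $Q$. They are then independent for a dense set of $Q$, and hence for some positive definite $Q$. At that matrix, the polynomial

$$\det\begin{pmatrix}Q&N_0(Q)^T\\N_0(Q)&0\end{pmatrix}$$

is nonzero. Wherever it is nonzero, $\ker N_0(Q)=\ker N(Q)$ and the form $Q$ is nondegenerate on this subspace. We exclude the zeros of these finitely many polynomials.

Suppose that $A$ is not loop-free, and take $z,a,b$ from Lemma 3. The affine function $p\mapsto\nabla W(p)^T(b-a)$ on $R(z)$ vanishes at $a$ and is nonpositive near $a$. It therefore vanishes identically. Thus $v^TQ(b-a)=0$ for every direction $v$ of $R(z)$, which contradicts nondegeneracy.

Theorem 1 now gives the length bound and convergence. The proof of (11) under (R1) did not use convexity of $W$, so $\nu$ vanishes at the limit. ■

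## V. Application to Existing Learning Algorithms

### A. SMO Algorithms

For a Mercer kernel, the subproblem on a violating pair has a unique solution. Theorem 2 therefore shows that exact SMO has convergent iterates for every choice of violating pairs. For the rules of [5] and [6], limit points are known to be optimal. The whole sequence thus converges to one optimal solution, even if $Q$ is singular and $\Omega^*$ is infinite.

The treatment of nonpositive curvature in [6] is a choice of $\sigma_M$ that makes each two-variable subproblem strictly convex. Hence Theorem 4 gives convergence of that algorithm for almost every indefinite kernel matrix.

### B. SVM$^{\rm light}$ and Delayed Selection

Under the assumption of [4], the subproblems of SVM$^{\rm light}$ have unique solutions and all limit points are optimal. Theorem 2 again gives convergence of the whole sequence.

Shrinking and caching heuristics may postpone the treatment of a violating pair for a long time. Theorem 3 allows this, whereas [8, Theorem 4] requires a uniform bound on the delay. For example, rounds satisfying (R1) exist whenever every pair occurs in infinitely many working sets. For a Mercer kernel, an exact run satisfying (R1) meets the stopping condition of [8] within $O(\log(1/\min\{\tau,\epsilon\}))$ rounds as the tolerances tend to zero.

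### C. Projection Methods

Let $T_1,\dots,T_m$ be continuous piecewise affine maps of $\mathbb R^n$, each with finitely many polyhedral pieces. Suppose that a strictly convex function $Z:\mathbb R^n\to\mathbb R$ with bounded sublevel sets satisfies $Z(T_ix)<Z(x)$ whenever $T_ix\ne x$. Then every sequence $x(k+1)=T_{i(k)}x(k)$ has finite length. To see this, keep only the moves with both ends in a cube containing the initial sublevel set, and apply Theorem 1.

In particular, unrestricted products of projections onto finitely many convex polyhedra with a common point $p$ converge absolutely, since we may take $Z(x)=\|x-p\|^2$. This is a polyhedral counterpart of the finite-length results for linear maps in [14], [15].

## VI. Concluding Remarks

For polyhedral algorithms, convergence under summable errors is equivalent to a uniform bound on trajectory length, and both are characterized by a qualitative condition on a descent function. For convex QP problems over polytopes, decomposition with nearest subproblem solutions therefore converges regardless of the working sets. A condition on their selection is needed only to make the limit optimal.

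Our constants come from compactness arguments. They depend on the problem, and we do not claim that they are polynomial in its size. Theorem 4 also makes no assertion about its exceptional indefinite matrices.
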